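# NORMAL THEORY WITHOUT NORMAL ERRORS: BIAS REMOVAL AND NEARLY EXACT INFERENCE IN HETEROSCEDASTIC REGRESSION WITH SMALL LEVERAGE

Claude

*Autonomous unpublished manuscript*

Consider a fixed-design linear model with $n$ observations, $k$ coefficients and maximal leverage $h$. The errors are independent with mean zero. Their distributions are unknown and may all differ, but they obey a known exponential tail bound and have variances bounded away from zero. If $h\log^6n\to0$, we construct a randomized modification of the least squares estimator, together with a covariance estimate. Given that estimate, the new estimator is normal with the true mean and that covariance, up to a total variation error below any prescribed power of $1/n$. The covariance is asymptotically that of least squares. The result concerns all coefficients jointly and allows $k=o(n/\log^6n)$ in balanced designs. Normal-theory confidence sets, decision rules under bounded loss, and unbiased estimators with bounded second moment carry over with errors of the same kind. An example shows that only the power of the logarithm in the leverage condition can be improved.

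**Table of contents**

1. Introduction and summary
2. Review of past work
3. A nearly normal estimator
4. A representation for a point mass
5. A method for resampling a few residuals
6. Construction of the estimator
7. Bias reduction
8. Interval estimation and other decision problems
9. The need for small leverage
10. Concluding remarks and further questions

## 1. Introduction and summary

When regression errors are normal with known variances, the least squares estimator (LSE) is a normal vector with known covariance. Many questions about nonlinear parameters then have exact answers. Wu (1986) developed resampling methods that give approximate answers when the design is unbalanced and the errors have unknown, unequal distributions. He removed the leading bias term of a nonlinear estimator, and he asked how a plan for resampling residuals should be chosen. Behind this work lies a larger question. How much of normal theory can be recovered without normality or a common error distribution?

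We show that essentially all of the known-covariance theory can be recovered, provided that the errors are independent, centered and light-tailed, and that the leverage is below a negative power of $\log n$. After the review in Section 2, the main result is stated in Section 3 (Theorem 1). It gives a randomized estimator that is close to the LSE in each fixed direction and is normal to very high accuracy in total variation. The bound is nonasymptotic and involves the design only through $n$ and $h$. The errors may be skewed or discrete.

Resampling is usually meant to imitate the unknown distribution of an estimator. Here it changes that distribution into a known one. Section 4 gives the underlying identity. Section 5 turns it into a resampling step, which uses fresh observations to convert a crude normal estimator into a more precise one (Theorem 2). Section 6 proves Theorem 1 by repeating the step.

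Section 7 treats bias. Only certain polynomials of the coefficients can be estimated with no bias at all. However, every parameter with a normal-theory unbiased estimator of bounded second moment can be estimated with nearly none. Section 8 treats confidence sets, including Fieller's. It also shows that, under the conditions of Theorem 1, homoscedastic normal errors are almost least favorable for every decision problem with bounded loss. Lower bounds are proved in Section 9, and open questions are listed in Section 10.

## 2. Review of past work

The model is

$$y_j=x_j^T\beta+e_j,\qquad j=1,\dots,n,\tag{2.1}$$

where $n\ge2$, the $x_j\in\mathbb R^k$ are fixed, and the $e_j$ are independent with mean zero and variances $\sigma_j^2$. The matrix $X$ with rows $x_j^T$ has rank $k$. The LSE $\hat\beta$ has covariance

$$V=(X^TX)^{-1}\sum_j\sigma_j^2x_jx_j^T\,(X^TX)^{-1}.$$

The maximal leverage is $h=\max_jx_j^T(X^TX)^{-1}x_j\ge k/n$. We call a sequence of designs balanced if $h=O(k/n)$. Three lines of work are relevant.

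(i) *Bias reduction.* Miller (1974), Hinkley (1977) and Wu (1986) studied the jackknife for a smooth function $g(\beta)$ with $k$ fixed. For estimating equations, Lin et al. (2024) showed that the jackknife gives centered normal limits up to dimensions of about $n^{2/3}$. Kline, Saggio and Sølvsten (2020) estimated quadratic functions of $\beta$ without bias under heteroscedasticity. General smooth functionals were treated by Koltchinskii and Zhilova (2021) in the normal shift model, and by Koltchinskii and Li (2023) through Taylor expansions and sample splitting. Each method is built for a particular class of functionals.

(ii) *Approximation of sampling distributions.* Wu's residual resampling, now called the wild bootstrap, was refined by Liu (1988) and extended to growing $k$ by Mammen (1993). Under Edgeworth conditions in fixed dimension, iterating the bootstrap improves coverage by successive powers of $n$ (Hall and Martin (1988)). In high dimension, normal approximations with polynomial error hold for rectangles (Chernozhukov, Chetverikov and Kato (2017)). For convex sets, the bound of Bentkus (2005) is of order $k^{5/4}h^{1/2}$ when the errors have comparable variances and bounded third moments. Derumigny, Girard and Guyonvarch (2025) give conservative finite-sample intervals for a single contrast. First-order inference about a few coefficients is possible at larger leverage than we allow (Cattaneo, Jansson and Newey (2018)).

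(iii) *Comparison of experiments.* Grama and Nussbaum (2002) approximate nonparametric regression experiments from a specified family by Gaussian ones. Carter (2002) bounds the distance between multinomial and normal experiments by a multiple of $k\log k/\sqrt n$. Brennan, Bresler and Huleihel (2018) and Lou, Bresler and Pananjady (2024) convert observations from one known family into another with high accuracy, at some cost in signal strength. The last paper is the closest to ours in method. It solves the conversion problem with a signed kernel and then discards the negative part. In (2.1) the source distributions are unknown, each is observed once, and we want to lose almost no precision.

Four other familiar devices enter our proof:

- products of factors $1+\mathrm itr_j$, as in McLeish (1974);
- completion of a random quadratic variation to a fixed value, as in Bolthausen (1982);
- unbiased estimation of an entire function of a normal mean (Stefanski (1989));
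- a correction applied with probability $p$ and weight $1/p$, as in Rhee and Glynn (2015).

## 3. A nearly normal estimator

Write $d_{TV}$ for the total variation distance, that is, the largest difference in the probability of an event. Write $\preceq$ for the nonnegative definite order and $\|\cdot\|$ for the operator norm. The letter $N$ denotes a fresh standard normal vector, and $C$ denotes absolute constants that may change from line to line.

Fix $\sigma>0$, $M\ge1$ and $0<\eta\le1/2$, and put $\Gamma=\sigma^2(X^TX)^{-1}$.

**ASSUMPTION ON THE ERRORS.**

(A) The $e_j$ are independent with mean zero, $\sigma_j\le\sigma$, and
$$E(e_j^2;\,|e_j|>M\sigma)\le\eta M^2\sigma^2/(8n).$$

**THEOREM 1.** *There is an absolute constant $K$ with the following property. Suppose that $0<\varepsilon\le1$ and*

$$KM^2h\log^4(n/\eta)\le\varepsilon^3.\tag{3.1}$$

*Then there are a randomized estimator $\tilde\beta$ and a positive definite random matrix $\tilde V$, computed from $X,y,\sigma,M,\varepsilon,\eta$, such that for every $\beta$ and all errors satisfying* (A):

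(i) *the laws of $(\tilde V,\tilde\beta)$ and $(\tilde V,\ \beta+\tilde V^{1/2}N)$ are within $\eta$ in total variation;*

(ii) *$P(V\preceq\tilde V\preceq V+\varepsilon\Gamma)\ge1-\eta$;*

(iii) *for every $c\in\mathbb R^k$ and $t>0$,*
$$P\{|c^T(\tilde\beta-\hat\beta)|>t(\varepsilon\,c^T\Gamma c)^{1/2}\}\le t^{-2}+\eta.$$

Before proving the theorem we comment on its scope. Take $\eta=n^{-a}$ for any fixed $a>0$. Then (3.1) holds with $\varepsilon\to0$ in each of the following cases, where the tail bounds are uniform in $j$ and $n$.

| Errors | Choice of $M^2$ | Condition on the design |
|---|---|---|
| bounded | constant | $h\log^4n\to0$ |
| sub-Gaussian tails | $O(\log n)$ | $h\log^5n\to0$ |
| exponential tails | $O(\log^2n)$ | $h\log^6n\to0$ |

If only $E|e_j|^q\le B\sigma^q$ is known, with $q>2$ and $B\ge1$, one can take $M=(8Bn/\eta)^{1/q}$.

When $\varepsilon\to0$ and the ratios $\sigma_j/\sigma$ are bounded below, (ii) says that $\tilde V$ is asymptotically the covariance of the LSE in all directions. Part (iii) then says that the randomization has a negligible effect on any given contrast.

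The theorem is not a central limit theorem for $\hat\beta$. Take a one-way layout with $k$ groups of size $m$, and i.i.d. bounded errors with variance 1 and third moment $\mu_3\ne0$. The statistic $k^{-1/2}\sum_l\{\sqrt m(\hat\beta_l-\beta_l)\}^3$ has mean $\mu_3(k/m)^{1/2}$ and bounded variance. So the distance of $\hat\beta$ from $\mathcal N(\beta,V)$ tends to 1 once $k/\sqrt n\to\infty$. Adding independent normal noise of covariance $\varepsilon V$ does not help.

It is often convenient to have a nonrandom covariance.

**COROLLARY 1.** *Under* (A) *and* (3.1) *there is a randomized estimator $\beta^\dagger$ whose law is within $2\eta$ of $\mathcal N(\beta,(1+\varepsilon)\Gamma)$ in total variation.*

**PROOF.** Put $\beta^\dagger=\tilde\beta+\{(1+\varepsilon)\Gamma-\tilde V\}^{1/2}N$ when the matrix in braces is nonnegative definite, and $\beta^\dagger=\tilde\beta$ otherwise. Now use (i), (ii) and $V\preceq\Gamma$. □

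## 4. A representation for a point mass

To motivate the construction, take one residual $r$ with unknown mean $\delta$. Suppose that we plan to add normal noise of a fixed variance. If we add $r$ and lower that variance by $r^2$, the characteristic function is multiplied by

$$e^{\mathrm itr+t^2r^2/2}=1+\mathrm itr+O(|tr|^3).$$

To second order, the expectation of this factor depends on the law of $r$ only through $\delta$. We would like it to be exactly $e^{\mathrm it\delta}$. The discrepancy is small, so it can be repaired on rare occasions. On those occasions we use a normal observation with mean $\delta$ and a large share $L$ of the variance.

Let $\phi_L$ be the $\mathcal N(0,L)$ density. For $0\le w<L$ define

$$\Delta_{u,w}(z)=\phi_{L-w}(z-u)-(1+uz/L)\,\phi_L(z).$$

For $0<p\le1$, $v>0$, real $r,u$ and $L>\max(r^2,v)$, define the signed density

$$f(z)=\phi_{L-r^2}(z-r)+p^{-1}\{\Delta_{u,v}(z)-\Delta_{r,r^2}(z)\}.\tag{4.1}$$

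The moments of $\Delta_{u,w}$ of orders 0, 1 and 2 are $0$, $0$ and $u^2-w$. Hence

$$\int f=1,\qquad\int zf=r,\qquad\int z^2f=L+(u^2-v)/p.\tag{4.2}$$

**LEMMA 1.** *Let $r,u,\xi$ be independent, where $r$ is bounded with mean $\delta$, $u\sim\mathcal N(\delta,v)$ and $\xi$ is Bernoulli$(p)$. Let $L$ be any function of $r$ exceeding $\max(r^2,v)$. If $\xi=0$, let $\mu$ be the unit mass at $r$ and put $w=r^2$. If $\xi=1$, let $\mu$ have density* (4.1) *and put $w=L$. Then the Fourier transform $\hat\mu$ satisfies*

$$E\{\hat\mu(t)e^{wt^2/2}\}=e^{\mathrm it\delta}\qquad\text{for all real }t.\tag{4.3}$$

**PROOF.** The transform of $\Delta_{u,w}$ is $e^{-Lt^2/2}(e^{\mathrm itu+wt^2/2}-1-\mathrm itu)$. With $\Phi=e^{\mathrm itr+t^2r^2/2}$, this gives

$$\hat\mu(t)e^{wt^2/2}=\Phi+\frac\xi p\left\{e^{\mathrm itu+vt^2/2}+\mathrm it(r-u)-\Phi\right\}.\tag{4.4}$$

Averaging over $\xi$ cancels $\Phi$. Finally, $E(r-u)=0$ and $Ee^{\mathrm itu+vt^2/2}=e^{\mathrm it\delta}$. □

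The next lemma shows that $f$ is almost a probability density. Write $f^+$ and $f^-$ for its positive and negative parts.

**LEMMA 2.** *There is an absolute constant $K_0>1$ such that, if $\ell\ge1$ and*

$$L\ge K_0\,\ell\,\{r^2p^{-2/3}+(u^2+v)/p\},\tag{4.5}$$

*then $\int(1+z^2/L)f^-(z)\,dz\le Cp^{-1}e^{-4\ell}$.*

**PROOF.** By scaling take $L=1$, and put $T=8\sqrt\ell$. Consider a pair $(u,w)$ with $\rho=T\max(|u|,\sqrt w)\le1/2$. For $|z|\le T$,

$$\log\frac{\phi_{1-w}(z-u)}{\phi_1(z)}=-\frac{\log(1-w)}2+\frac{2uz-u^2-wz^2}{2(1-w)}=uz+\frac{w-u^2-wz^2}2+O(\rho^3).$$

Exponentiating gives

$$\Delta_{u,w}(z)/\phi_1(z)=\tfrac12(u^2-w)(z^2-1)+O(\rho^3).$$

This is $O(\rho^2)$ in general and $O(\rho^3)$ when $w=u^2$.

By (4.5), the pair $(u,v)$ has $\rho\le8K_0^{-1/2}p^{1/2}$, and the pair $(r,r^2)$ has $\rho\le8K_0^{-1/2}p^{1/3}$. Therefore $f/\phi_1\ge1-CK_0^{-1/2}$ on $[-T,T]$. This is positive if $K_0$ is large.

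Outside $[-T,T]$ we use

$$|f(z)|\le p^{-1}\{\phi_{1-r^2}(z-r)+\phi_{1-v}(z-u)+|r-u|\,|z|\,\phi_1(z)\}.\tag{4.6}$$

Each normal law here has variance at most 1 and mean at most $1/2$ in absolute value. It therefore gives mass at most $2e^{-T^2/8}=2e^{-8\ell}$ to $\{|z|>T\}$. The Cauchy–Schwarz inequality completes the proof. □

The exponent $2/3$ in (4.5) is what preserves efficiency. The average variance spent on repairs is $pL$, and the residual contributes only a multiple of $\ell r^2p^{1/3}$ to it.

## 5. A method for resampling a few residuals

Let $s$ be a set of observations for which $G_s=X_s^TX_s$ is nonsingular, and put $a_j=G_s^{-1}x_j$. Fix a vector $b$, and write

$$r_j=y_j-x_j^Tb,\qquad\delta_j=Er_j=x_j^T(\beta-b).$$

With $\hat\beta_s$ the subset LSE, we have

$$b+\sum_{j\in s}a_jr_j=\hat\beta_s,\qquad b+\sum_{j\in s}a_j\delta_j=\beta.\tag{5.1}$$

The method takes an input $Z$, intended to be $\mathcal N(\beta,\tau I)$. It produces an output $Z'$, intended to be $\mathcal N(\beta,\Sigma)$ for a specified positive definite $\Sigma$. Its other parameters are $0<p\le1$, $\kappa>0$, $d>0$ and $\ell\ge\max(1,\log n)$. Put $v=\kappa\tau$ and

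$$L_j=K_0\,\ell\,\{r_j^2p^{-2/3}+(2d^2+33\ell v)/p\}.\tag{5.2}$$

(1) Draw independent Bernoulli$(p)$ variables $\xi_j$, $j\in s$, and let $S=\{j:\xi_j=1\}$.

(2) If $X_S^TX_S\preceq\kappa I$, form
$$(u_j)_{j\in S}=X_S(Z-b)+\{\tau(\kappa I-X_SX_S^T)\}^{1/2}N.$$

(3) For $j\notin S$ put $r_j^*=r_j$ and $w_j=r_j^2$. For $j\in S$ put $w_j=L_j$, and draw $r_j^*$ independently from the density proportional to $f_j^+$. Here $f_j$ is (4.1) with $(r,u,L)=(r_j,u_j,L_j)$.

(4) Let $W=\sum_{j\in s}w_ja_ja_j^T$. If $W\preceq\Sigma$, return
$$Z'=b+\sum_{j\in s}a_jr_j^*+(\Sigma-W)^{1/2}N.\tag{5.3}$$

If either matrix condition fails, return $b$. Note that $W$ is a function of the $\xi_j$ and $r_j$ alone, so it is defined in every case.

Step (2) uses the sparsity of $S$. When $p$ and $h$ are small, $\kappa$ can be small. One crude normal estimator then supplies *independent* and comparatively precise observations on all the $\delta_j$ with $j\in S$.

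**THEOREM 2.** *Suppose that the errors in $s$ are independent, bounded and centered, that $|\delta_j|\le d$ for $j\in s$, and that $Z\sim\mathcal N(\beta,\tau I)$ is independent of these errors. Let $\lambda$ be a constant with $L_j|a_j|^2\le\lambda$ almost surely for all $j\in s$. Then*

$$d_{TV}\{Z',\mathcal N(\beta,\Sigma)\}\le P(X_S^TX_S\not\preceq\kappa I)+P(W+\lambda I\not\preceq\Sigma)+Cne^{-4\ell}.\tag{5.4}$$

**PROOF.** Given the errors and any $S$ with $X_S^TX_S\preceq\kappa I$, the $u_j$ of step (2) are independent $\mathcal N(\delta_j,v)$ variables. At the cost of the first term of (5.4), we may therefore omit step (2) and suppose that such variables are given for all $j\in s$. The triples $(r_j,u_j,\xi_j)$ are then independent. Let $(\mu_j,w_j)$ be as in Lemma 1.

*The negative mass.* Let $m_j=\xi_j\int f_j^-$, and write $u_j=\delta_j+\sqrt v\,N_j$. If $|N_j|\le4\sqrt\ell$, then $u_j^2+v\le2d^2+33\ell v$, and Lemma 2 applies. In all cases (4.6), rescaled, gives $\int|f_j|\le Cp^{-1}(1+|N_j|)$, because $L_j\ge\max(r_j^2,d^2,v)$. Since $E\xi_j=p$, we obtain

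$$Em_j\le Ce^{-4\ell}.\tag{5.5}$$

The law $\mu_j^*$ of $r_j^*$ differs from $\mu_j$ by $2m_j$ in variation norm.

*An exact signed version.* Order the elements of $s$, and let $I_j$ be the indicator of the event

$$\sum_{i<j}w_ia_ia_i^T+\lambda I\preceq\Sigma.$$

The $I_j$ are nonincreasing, and each depends only on earlier triples. If $I_j=1$, put $(\mu_j',w_j')=(\mu_j,w_j)$. If $I_j=0$, let $\mu_j'$ be the unit mass at $\delta_j$ and put $w_j'=0$. This use of the unknown $\delta_j$ occurs only in the proof.

We have $w_j|a_j|^2\le\lambda$. By considering the last $j$ with $I_j=1$, we see that

$$R=\Sigma-\sum_jw_j'a_ja_j^T$$

is always nonnegative definite. Let $Q$ be the image of the signed measure $(\bigotimes_j\mu_j')\otimes\mathcal N(0,R)$ under the map $((z_j),\zeta)\mapsto b+\sum_ja_jz_j+\zeta$. Its variation norm is at most $\prod_j(1+2m_j)$, which is integrable. Its Fourier transform at $\omega$ is

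$$e^{\mathrm i\omega^Tb-\omega^T\Sigma\omega/2}\prod_j\hat\mu_j'(t_j)\,e^{w_j't_j^2/2},\qquad t_j=\omega^Ta_j.$$

Given the earlier triples, the $j$th factor has expectation $e^{\mathrm it_j\delta_j}$. This is Lemma 1 when $I_j=1$, and it is immediate when $I_j=0$. For fixed $\omega$, (4.4) bounds that factor by a constant times $1+|u_j|$, so successive conditioning is legitimate. By (5.1),

$$EQ=\mathcal N(\beta,\Sigma).\tag{5.6}$$

*Comparison with the method.* Define $Q^*$ in the same way as $Q$, with $\mu_j^*$ in place of $\mu_j$. Expanding the product measure shows that $Q-Q^*$ has variation norm at most $\prod_j(1+2m_j)-1$. By independence and (5.5), the expectation of this bound is at most $Cne^{-4\ell}$.

On the event $W+\lambda I\preceq\Sigma$, every $I_j$ equals 1, and $Q^*$ is the conditional law of $Z'$ given the triples. Off that event, $Q^*$ and the conditional law of $Z'$ are still probability measures. Together with (5.6), this proves (5.4). □

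## 6. Construction of the estimator

Theorem 2 needs a normal input. Any estimator becomes nearly normal if enough noise is added to it. We start from such an input and reduce its variance in stages, keeping most of the data for the last stage.

After a linear change of parameters and a change of scale, we may assume that $X^TX=I$ and $\sigma=1$. Thus $\Gamma=I$ and $|x_j|^2\le h$. We shall take $\varepsilon$ below a small absolute constant and prove (ii) and (iii) with $C\varepsilon$ in place of $\varepsilon$. Theorem 1 then follows by rescaling $\varepsilon$ and enlarging $K$.

For a large absolute constant $K_2$, put

$$\ell=K_2\log(n/\eta),\qquad\gamma=(\varepsilon/\ell)^3,\qquad J=\lceil5\ell\rceil.$$

If $K$ is large enough, (3.1) gives

$$M^2h\ell\le\gamma.\tag{6.1}$$

Assign each observation independently to one of the sets $s',s'',s_1,\dots,s_{J+2}$. The sets $s'$ and $s''$ each have probability $\varepsilon$. The probability $\pi_m$ of $s_m$ is

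$$\pi_1=\dots=\pi_J=\varepsilon/J,\qquad\pi_{J+1}=\varepsilon,\qquad\pi_{J+2}=1-4\varepsilon.$$

If any of these sets has singular $G_s$, return $(\tilde\beta,\tilde V)=(\hat\beta,I)$. Otherwise put $b=\hat\beta_{s'}$ and

$$\hat V=\varepsilon^{-1}\sum_{j\in s''}r_j^2x_jx_j^T,\qquad\tilde V=\hat V+K_1\varepsilon I,$$

where $K_1$ is a large absolute constant. Define

$$\tau_m=2^{J-m}(\ell/\varepsilon)^2\quad(0\le m\le J),\qquad\tau_{J+1}=\ell/\varepsilon^2.$$

Start with $Z_0=b+\sqrt{\tau_0}\,N$. For $m=1,\dots,J+2$, obtain $Z_m$ from $Z_{m-1}$ by the method of Section 5, with

$$s=s_m,\qquad p=\gamma/\pi_m,\qquad\kappa=6\gamma,\qquad d^2=4\gamma/\varepsilon,\qquad\tau=\tau_{m-1}.$$

The target $\Sigma$ is $\tau_mI$ for $m\le J+1$ and $\tilde V$ for $m=J+2$. The estimator is $\tilde\beta=Z_{J+2}$.

Two lemmas precede the proof.

**LEMMA 3.** *Let $A_j$ be independent nonnegative definite $k\times k$ matrices with $\|A_j\|\le R$ and $\|\sum EA_j\|\le\mu$. With probability at least $1-2ke^{-\ell}$,*

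$$\Big\|\sum(A_j-EA_j)\Big\|\le(2\mu R\ell)^{1/2}+R\ell,\qquad\text{and hence}\qquad\Big\|\sum A_j\Big\|\le2(\mu+R\ell).$$

This is the matrix Bernstein inequality (Tropp (2012), Theorem 1.4), with the variance bounded through $EA_j^2\preceq R\,EA_j$.

**LEMMA 4.** *Let $Ee=0$ and $\zeta=E(e^2;|e|>M)<\infty$. One can couple $e$ with a variable $e'$ such that $Ee'=0$, $|e'|\le M$, $P(e'\ne e)\le2\zeta/M^2$ and $0\le Ee^2-Ee'^2\le\zeta$.*

**PROOF.** Let $e^\circ=e1(|e|\le M)$ and $\nu=Ee^\circ$, so that $|\nu|\le\zeta/M$. Independently, with probability $q=|\nu|/(M+|\nu|)$, replace $e^\circ$ by $-M\operatorname{sign}\nu$. The result $e'$ has mean zero. Both $q$ and $P(|e|>M)$ are at most $\zeta/M^2$. Finally, $0\le Ee'^2-E(e^\circ)^2\le qM^2\le\zeta$, and $E(e^\circ)^2=Ee^2-\zeta$. □

**PROOF OF THEOREM 1.** Suppose first that $|e_j|\le M$. We call an event *likely* if it fails with probability at most $C\ell ne^{-\ell}$. No constant $C$ below depends on $K_2$, so this bound is at most $\eta/2$ when $K_2$ is large.

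*Step 1: the partition and the starting point.* Each set of the partition has probability $\pi\ge\varepsilon/J$, so $\gamma/\pi\le6\varepsilon^2/\ell^2$. By Lemma 3 and (6.1), it is likely that all the sets satisfy

$$\|G_s-\pi I\|\le(2\pi\gamma)^{1/2}+\gamma\le C\varepsilon\pi\le\pi/2.\tag{6.2}$$

Given such a partition, $\delta_j$ is a linear combination of the errors in $s'$. The sum of its squared coefficients is $x_j^TG_{s'}^{-1}x_j\le2h/\varepsilon$. Hoeffding's inequality gives $P(|\delta_j|>d)\le2e^{-\ell}$. Hence it is likely that

$$\max_j|\delta_j|\le d\le2\varepsilon\le1.\tag{6.3}$$

Let $\mathcal F$ be generated by the partition and the responses in $s'\cup s''$. In Steps 1 and 2 we condition on $\mathcal F$ and assume (6.2) and (6.3). Then $b$ and $\tilde V$ are fixed. The residuals in the sets $s_m$ are independent, with $|r_j|\le2M$ and $Er_j^2\le2$.

We have $|b-\beta|^2=\sum_j\delta_j^2\le n\le e^\ell$ and $\tau_0\ge e^{3\ell}$. Therefore

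$$d_{TV}\{Z_0,\mathcal N(\beta,\tau_0I)\}\le|b-\beta|/\sqrt{\tau_0}\le e^{-\ell}.\tag{6.4}$$

*Step 2: the variance used at one stage.* Consider a stage with parameters $\pi$, $\tau$ and $p=\gamma/\pi$. By Lemma 3, outside an event of conditional probability $6ke^{-\ell}$,

$$\sum_Sx_jx_j^T\preceq6\gamma I,\qquad\sum_Sr_j^2x_jx_j^T\preceq16\gamma I,\qquad\sum_sr_j^2x_jx_j^T\preceq16\pi I.\tag{6.5}$$

The first inequality is the condition $X_S^TX_S\preceq\kappa I$. Since $\|G_s^{-1}\|\le2/\pi$, (5.2) and (6.5) give

$$\Big\|\sum_SL_ja_ja_j^T\Big\|\le\frac{C\ell\gamma}{\pi^2}\Big(p^{-2/3}+\frac{d^2+\ell\gamma\tau}p\Big)=\frac{C\ell}\pi\big(p^{1/3}+d^2+\ell\gamma\tau\big).$$

A bound of the same form holds surely for each $L_j|a_j|^2$, because $r_j^2\le4M^2$, $|a_j|^2\le4h/\pi^2$ and $M^2h\le\gamma$. Substituting the values of $p$, $d$ and $\gamma$, we find that both quantities are at most

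$$\lambda=C\Big(\varepsilon\pi^{-4/3}+\frac{\varepsilon^3\tau}{\pi\ell}\Big).\tag{6.6}$$

Thus, on (6.5),

$$W+\lambda I\preceq\sum_sr_j^2a_ja_j^T+2\lambda I\preceq(64/\pi+2\lambda)I.\tag{6.7}$$

For $m\le J$, the last coefficient is at most $C\{(\ell/\varepsilon)^{4/3}+\varepsilon^2\tau_{m-1}\}$. This is at most $\tau_m$ for small $\varepsilon$, because $\tau_m\ge(\ell/\varepsilon)^2$ and $\tau_{m-1}=2\tau_m$. For $m=J+1$, the coefficient is at most $C(\varepsilon^{-1}+\ell)\le\tau_{J+1}$. So (6.5) implies $W+\lambda I\preceq\Sigma$ at all these stages. At the last stage, (6.6) gives $\lambda\le C\varepsilon$.

*Step 3: the last target.* Let $s$ be $s''$ or $s_{J+2}$, with assignment probability $\pi\ge\varepsilon$. Apply Lemma 3, unconditionally, to the matrices $1(j\in s)e_j^2x_jx_j^T$. It is likely that

$$\Big\|\pi^{-1}\sum_se_j^2x_jx_j^T-V\Big\|\le(2\gamma/\pi)^{1/2}+\gamma/\pi\le C\varepsilon.$$

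By (6.3), $|r_j^2-e_j^2|\le d(e_j^2+2)$. With (6.2), this shows that the bound $C\varepsilon$ still holds when $r_j$ replaces $e_j$. Also $\|G_{s_{J+2}}^{-1}-I\|\le C\varepsilon$. So it is likely that

$$\|\hat V-V\|\le C\varepsilon,\qquad\Big\|\sum_{s_{J+2}}r_j^2a_ja_j^T-V\Big\|\le C\varepsilon.\tag{6.8}$$

These constants do not depend on $K_1$. Choose $K_1$ so large that (6.8) and the first inequality of (6.7) imply, at the last stage,

$$W+\lambda I\preceq\tilde V,\qquad V+\varepsilon I\preceq\tilde V\preceq V+C\varepsilon I.\tag{6.9}$$

This proves (ii).

*Step 4: normality.* Given $\mathcal F$, each stage is a Markov kernel that uses errors independent of its input. Such a kernel cannot increase total variation distance. On (6.2) and (6.3), the conditional distance of $\tilde\beta$ from $\mathcal N(\beta,\tilde V)$ is therefore at most (6.4) plus the $J+2$ conditional bounds (5.4). Now average over $\mathcal F$. By Steps 1–3 the total is at most $C\ell ne^{-\ell}$. Since $\tilde V$ is $\mathcal F$-measurable, (i) follows.

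*Step 5: closeness to the LSE.* At the last stage, (5.1) and (5.3) give

$$\tilde\beta-\hat\beta=(\hat\beta_s-\hat\beta)+\sum_Sa_j(r_j^*-r_j)+(\tilde V-W)^{1/2}N.\tag{6.10}$$

We bound the second moment of each term in the direction $c$, on a likely event.

Given the partition, the first term has second moment at most $c^T(G_s^{-1}-I)c\le C\varepsilon|c|^2$. The third has conditional variance at most $C\varepsilon|c|^2$, by (6.8), (6.9) and $w_j\ge r_j^2$.

For the second term, Step 4 also shows that the input $Z_{J+1}$ is within $C\ell ne^{-\ell}$ of its intended law, on average over $\mathcal F$. Hence it is likely that $|u_j-\delta_j|\le4(\ell v)^{1/2}$ for all $j\in S$. Condition on everything that precedes the draws $r_j^*$. Since $p\ge\gamma\ge h\ge1/n$, Lemma 2 and (4.2) give

$$|E(r_j^*-r_j)|\le CL_j^{1/2}/n,\qquad E(r_j^*-r_j)^2\le CL_j.$$

The draws are independent. So the second term has second moment at most $C\sum_SL_j(c^Ta_j)^2\le C\varepsilon|c|^2$. Chebyshev's inequality now gives (iii).

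*Step 6: unbounded errors.* Under (A), apply Lemma 4 independently to each error. The data change with probability at most $\eta/4$. This adds at most $\eta/2$ to the bound in (i), and at most $\eta/4$ to those in (ii) and (iii). The truncated errors have a covariance matrix $V'$ with $V-\varepsilon I\preceq V'\preceq V$, because $\eta M^2/(8n)\le M^2h\le\varepsilon$. Thus (6.9) for $V'$ yields (ii) for $V$. □

## 7. Bias reduction

Let $\mathcal E$ be the class of independent centered errors with $|e_j|\le2$ and $\sigma_j\le1$. These errors satisfy (A) with $\sigma=1$ and $M=2$, for every $\eta$. We first record an elementary analog of a result of Halmos (1946).

**PROPOSITION 1.** *A function $g$ on $\mathbb R^k$ has an estimator that is unbiased for every $\beta$ and all errors in $\mathcal E$ if and only if*

$$g(\beta)=P(x_1^T\beta,\dots,x_n^T\beta),$$

*where $P$ is a polynomial of degree at most one in each variable.*

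**PROOF.** For such a $g$, the estimator $P(y)$ is unbiased. Conversely, fix $\beta_0$. For $\beta$ near $\beta_0$, let $y_j$ take the two values $x_j^T\beta_0\pm1$, with mean $x_j^T\beta$. The probability of each sample point is then a polynomial of the stated form. So is the expectation of any estimator. Thus $g$ is locally such a polynomial. It is therefore real analytic, and it equals a single such polynomial everywhere. □

Under normal errors with known variances, a much larger class of functions has unbiased estimators. The next result shows that the gap almost disappears if a minute bias is allowed.

**COROLLARY 2.** *Assume* (A) *and* (3.1). *Let $\Theta\subset\mathbb R^k$. Suppose that $T$ satisfies $ET(Z)=g(\beta)$ and $ET(Z)^2\le F^2$ whenever $\beta\in\Theta$ and $Z\sim\mathcal N(\beta,(1+\varepsilon)\Gamma)$. Let $\tilde g$ be $T(\beta^\dagger)$ clipped at $\pm F\eta^{-1/3}$. Then, for every $\beta\in\Theta$,*

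$$|E\tilde g-g(\beta)|\le5F\eta^{1/3},\qquad E\{\tilde g-g(\beta)\}^2\le\operatorname{Var}T(Z)+8F^2\eta^{1/3}.$$

**PROOF.** Put $H=F\eta^{-1/3}$. In the normal model, clipping changes the mean by at most $F^2/H$. It does not increase the squared error, because $|g|\le F\le H$. By Corollary 1, replacing $Z$ with $\beta^\dagger$ changes the mean by at most $4H\eta$ and the mean squared error by at most $8H^2\eta$. □

The leverage controls how small the bias can be made. Let $\mathcal G$ consist of the smooth functions

$$g(\beta)=ET\big(\beta+(2\Gamma)^{1/2}N\big),\qquad T\text{ measurable},\quad|T|\le1.$$

Define

$$B(X)=\sup_{g\in\mathcal G}\ \inf_{\hat g}\ \sup_{\beta,\,\mathcal E}|E\hat g-g(\beta)|.$$

Apply Corollary 1 with $\varepsilon=1$, $M=2$ and equality in (3.1). For every design we get

$$B(X)\le4n\exp\{-(4Kh)^{-1/4}\}.\tag{7.1}$$

If the resulting $\eta$ exceeds $1/2$, then (7.1) holds trivially. A lower bound is given in Section 9.

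## 8. Interval estimation and other decision problems

Assume (A) and (3.1). Take any confidence procedure for a normal mean with known covariance, and apply it to $(\tilde\beta,\tilde V)$. By Theorem 1(i), a coverage guarantee valid for every covariance is preserved to within $\eta$. The shape of the set is unrestricted. For example, the ellipsoid

$$\{\beta:(\tilde\beta-\beta)^T\tilde V^{-1}(\tilde\beta-\beta)\le\chi^2_{k,1-\alpha}\}$$

has coverage within $\eta$ of $1-\alpha$.

Wu (1986, Section 10) found that Fieller's interval for a ratio can undercover when the variances are unequal. Let $\theta=c_1^T\beta/c_2^T\beta$, with $c_1,c_2$ linearly independent and $c_2^T\beta\ne0$. The set

$$\big\{\theta:\ \{(c_1-\theta c_2)^T\tilde\beta\}^2\le\chi^2_{1,1-\alpha}\,(c_1-\theta c_2)^T\tilde V(c_1-\theta c_2)\big\}$$

has coverage within $\eta$ of $1-\alpha$, however small the denominator is.

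More generally, consider any decision problem about $\beta\in\Theta$ with loss in $[0,1]$. Let $\mathcal R$ be its minimax risk over $\Theta$ and all errors satisfying (A). Let $\mathcal R_N(v)$ be its minimax risk when the errors are i.i.d. normal with known variance $v$.

**COROLLARY 3.** *Assume* (3.1), *with $M$ large enough that $\mathcal N(0,\sigma^2)$ errors satisfy* (A). *Then*

$$\mathcal R_N(\sigma^2)\le\mathcal R\le\mathcal R_N\big((1+\varepsilon)\sigma^2\big)+2\eta.$$

**PROOF.** The first inequality holds because the class (A) contains the normal errors. For the second, the LSE is sufficient in the normal model, so every rule is equivalent to a randomized rule based on the LSE. Apply that rule to $\beta^\dagger$ and use Corollary 1. □

The requirement on $M$ is met by $M^2=C\log(n/\eta)$. The estimator $\beta^\dagger$ does not depend on the problem. One computation therefore serves for testing, for selection, and for estimating smooth or nonsmooth functionals, as long as the loss is bounded.

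## 9. The need for small leverage

Consider the one-way layout with $k$ groups of size $m$, so that $h=1/m$ and $n=km$.

**THEOREM 3.** *For this design the following hold.*

(i) *$B(X)\ge\exp(-4\pi^2/h)$.*

(ii) *Let $A\ge1$ and $0<\eta\le1/8$. Suppose that some randomized pair $(\tilde\beta,\tilde V)$ satisfies conclusion* (i) *of Theorem 1 and*
$$P\{\tilde V\preceq A(X^TX)^{-1}\}\ge1-\eta,$$
*for every $\beta$ and all errors in $\mathcal E$. Then $h\log(n/\eta)\le62A$.*

**PROOF.** Let the responses in group $l$ be $\pm1$ with mean $\beta_l\in[-1/2,1/2]$. The errors belong to $\mathcal E$.

Define two priors under which the $\beta_l$ are i.i.d. copies of $D/(m+1)-1/2$. Here $D$ is binomial$(m+1,1/2)$, conditioned to be even under the first prior and odd under the second. An $(m+1)$st difference annihilates polynomials of degree $m$. So the two priors for $\beta_l$ have the same first $m$ moments, and they give the data the same marginal law.

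Let $T(z)=\cos\{\pi(m+1)(z+1/2)\}$. If $Z_l\sim\mathcal N(\beta_l,A/m)$, then $ET(Z_l)$ equals $\rho$ on the support of the first prior and $-\rho$ on the support of the second, where

$$\rho=\exp\{-\pi^2(m+1)^2A/(2m)\}\ge\exp(-2\pi^2Am).$$

Any estimator has the same mean under both priors. Taking $A=2$ and $g(\beta)=ET(Z_1)$ proves (i).

For (ii), add noise as in Corollary 1. This gives a statistic within $2\eta$ of $\mathcal N(\beta,(A/m)I)$. The two mixtures of these normal laws are therefore within $4\eta\le1/2$ of each other. Comparing the means of $T(Z_1)$ gives $\rho\le4\eta$. Hoeffding's inequality for the sign of $\sum_lT(Z_l)$ gives

$$1-2e^{-k\rho^2/2}\le1/2,$$

so that $k\le3\rho^{-2}$. Hence $n/\eta\le12m\rho^{-3}$, and

$$\log(n/\eta)\le\log(12m)+6\pi^2Am\le62Am.\qquad\square$$

Thus, for errors in $\mathcal E$ and fixed $\varepsilon$, it is sufficient for every design that $h\log^4(n/\eta)$ be small. For some designs it is necessary that $h\log(n/\eta)$ be bounded.

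## 10. Concluding remarks and further questions

For independent light-tailed errors and small leverage, ignorance of the error distributions costs almost nothing beyond the variance of least squares. This remains true for nonlinear and simultaneous inference, at accuracies beyond every fixed order, and in dimensions where the LSE itself is far from normal.

The result has clear limits. The estimator is randomized, and it needs upper bounds on the scale and tails of the errors. The constants have not been optimized and are large. We report no numerical study and make no claim about samples as small as those in Wu's simulation.

Several questions remain.

1. For bounded errors, can the fourth power of the logarithm in (3.1) be lowered to the first? Theorem 3 leaves exactly this gap.
2. What is the smallest possible inflation $\varepsilon$ for given $h$ and $\eta$? Our bound is of order $\{M^2h\log^4(n/\eta)\}^{1/3}$.
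3. Does Theorem 1 extend to generalized linear models? Lemma 1 requires a residual and a normal observation with the same mean. A nonlinear link breaks this, most seriously in the early, noisy stages.
4. Can the method handle clustered or serially correlated errors? The martingale argument in Theorem 2 suggests an extension, but the random partition would have to respect the dependence.
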